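# Exact turnpikes and universal chattering in rate-limited optimal control of inertial Brownian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum-dissipation protocols for underdamped Langevin dynamics when one parameter, entering the potential linearly, can change at a rate of at most $\Lambda$. Potentials are smooth, have bounded derivatives of order two and higher, and confine quadratically at both ends of the transition. We treat three cases: (I) engineered swift equilibration of a one-dimensional harmonic oscillator; (II) minimum work for an anharmonic system in any dimension, driven arbitrarily strongly by a uniform force or a trap stiffness; (III) minimum work for a general control potential under weak driving.

For large $\Lambda$, every global minimiser lies exactly on a singular arc outside two boundary layers of width $O(\Lambda^{-1/2})$. In each non-empty layer the rate switches infinitely often between $\pm\Lambda$. As $\Lambda\to\infty$, consecutive switching intervals shrink by Fuller's ratio $0.2421\ldots$, and the layers converge to one explicit pulse shape, whatever the potential. We find the coefficient of the $\Lambda^{-1/2}$ excess dissipation. Both layers are always present in Cases I and III. In Case II they are present for short horizons, and whenever shortening the horizon costs work at first order. In particular, for large $\Lambda$, optimal swift equilibration cannot be synthesised from finitely many bang and singular arcs.

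## 1. Introduction

Optically trapped particles can be carried from one equilibrium to another much faster than they relax [2, 3]. It is natural to ask which protocol does this, or a similar task, with the least dissipation. The usual answers cannot be implemented. Overdamped optimal protocols jump at the ends of the control horizon [4], and with inertia they also contain Dirac peaks [5]. A real actuator has a finite speed.

### 1.1 Singular vs rate-limited protocols

Gomez-Marin, Schmiedl and Seifert [5] found the peaks for harmonic traps and expected them to persist for anharmonic ones. They also anticipated that a rate limit would replace each peak by its best admissible approximation. Blaber [6] has since studied the optimality of such kicks under rapid driving.

Sanders and Muratore-Ginanneschi [1] made the finite speed part of the model. They treat the stiffness of a nano-oscillator as a state variable and its time derivative as the control. For a bounded control they compute the singular arcs, and propose to build optimal protocols by gluing these to arcs of maximal rate. For a quadratic penalty, a formal centre manifold analysis based on [8] indicates a turnpike [9] with exponential boundary layers, and numerics support this picture. In [7] they carry out the gluing for an overdamped moving trap.

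Control theory suggests that inertia makes the gluing delicate. The singular arcs of [1] have order two, and under the usual non-degeneracy conditions such arcs have no piecewise analytic junction with an arc of maximal rate [12]. In Fuller's example [10] the junction is made through infinitely many switchings, a behaviour called *chattering*. Kupka [13] and Zelikin and Borisov [11] showed that it is locally stable in finite dimension. It is also known in quantum control [14] and in some linear infinite-dimensional problems [15, 16].

### 1.2 Motivation of the present work

These local results do not tell us whether a thermodynamic minimiser ever reaches a singular arc. Nor do they cover anharmonic forces, for which the state is a solution of the Kramers equation and the problem is infinite-dimensional and in general non-convex. Our aim is to describe all global minimisers and to compute what a finite speed costs.

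The proofs use several known ideas: Goh's transformation [17], Pontryagin's principle for Fokker–Planck dynamics (see e.g. [20]), and Fuller's solution. The argument for finite-time arrival is in the spirit of the compact-support theorems of [18, 19]. The main new step is a set of estimates, uniform in $\Lambda$, that reduces the optimality system to one scalar fourth-order equation with a small remainder.

### 1.3 Structure of the work and main findings

Section 2 defines the dynamics. Section 3 states the three control problems and the results. Theorem 1 gives the exact turnpike and the chattering, Theorem 2 gives the pulse shape and the cost, and Theorem 3 says when the layers are present.

Section 4 contains the uniform estimates and Section 5 the optimality conditions. Section 6 analyses the layers, Section 7 computes their cost, and Section 8 proves Theorem 3. Abnormal extremals are excluded, for large $\Lambda$, in the Appendix.

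## 2. Open system dynamics

In units where mass, friction and temperature equal one, let $z_t=(q_t,p_t)\in\mathbb R^{2d}$ obey

$$
dq_t=p_t\,dt,\qquad dp_t=-\big(p_t+\nabla V(q_t)+k_t\nabla A(q_t)\big)dt+\sqrt2\,dw_t . \tag{1}
$$

A *protocol* is a Lipschitz function $k$ on $[0,T]$ going from $k_0$ to $k_f$, where $\bar k:=k_f-k_0\ne0$. It is *admissible* if $\lambda_t:=\dot k_t$ satisfies $|\lambda_t|\le\Lambda$.

Throughout we assume the following.

* $V$ and $A$ are smooth, each of their derivatives of order at least two is bounded, and $A$ is not constant.
* The potentials $U_i=V+k_iA$, $i\in\{0,f\}$, satisfy $U_i\ge c|q|^2-C$.
* The law of $z_0$ is $\pi_0$, where $\pi_i\propto e^{-h_i}$ and $h_i=|p|^2/2+U_i$.

The letters $c,C$ denote positive constants independent of $\Lambda$ and of the protocol. We write

$$
K_t=\mathrm E|p_t|^2,\qquad G_t=\mathrm E|\nabla A(q_t)|^2,\qquad X_t=\mathrm E\,[p_t\cdot\nabla A(q_t)] .
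$$

By Itô's formula the mean work is

$$
\mathcal W=\int_0^T\lambda_t\,\mathrm EA(q_t)\,dt=\mathrm Eh_f(z_T)-\mathrm Eh_0(z_0)+\int_0^T(K_t-d)\,dt . \tag{2}
$$

The flow of (1) is a smooth random diffeomorphism with Jacobian $e^{-d\,t}$. The density $f_t$ of $z_t$ is therefore smooth and positive, with Gaussian bounds. Its entropy obeys $\dot S_t=\mathrm E|\nabla_p\ln f_t|^2-d$. With $\mathcal F$ the free energy difference, this gives the second law

$$
\mathcal W-\mathcal F=\int_0^T\mathrm E|u_t|^2dt+\mathrm{KL}(f_T|\pi_f),\qquad u_t=p+\nabla_p\ln f_t . \tag{3}
$$

Minimising the work thus minimises the total entropy production, including any relaxation after $T$.

## 3. Formulation of the optimal control problems

### 3.1 Three classes of transitions

We minimise $\mathcal W$ over admissible protocols in the following cases.

**Case I: engineered swift equilibration.** Here $d=1$, $V=0$, $A=q^2/2$, and we require $f_T=\pi_f$. The stiffnesses are arbitrary and $T>\frac12\ln(k_f/k_0)$. This inequality is necessary and sufficient for feasibility at large $\Lambda$ (see the Appendix). This is the hard-penalty equilibration problem of [1]. The parameter $\varepsilon$ of [1] is restored by $(q,k,\Lambda)\to(q/\varepsilon,\varepsilon^2k,\varepsilon^2\Lambda)$.

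**Case II: force or stiffness control.** The final law is free. Either $A=e\cdot q$ with $|e|=1$, or $A=|\Pi q|^2/2$ with $\Pi\neq0$ an orthogonal projection. The data $d,V,k_0,k_f,T$ are arbitrary. The first choice includes a moving harmonic trap.

**Case III: weak driving.** The final law is free. The data $d,V,A,k_0,T$ are arbitrary, and $|\bar k|$ is below a positive threshold that depends on them.

Let $W_\Lambda(T)$ be the minimum and $W_\infty(T)=\inf_\Lambda W_\Lambda(T)$.

### 3.2 Fuller's problem

We use the following classical result ([10]; [11, Ch. 2]). Let $\varrho=0.2421\ldots$ be the root in $(0,1)$ of $\varrho+\varrho^{-1}=(3+\sqrt{33})/2$.

> Given $x(0)$ and $x'(0)$, the integral $\int_0^\infty x^2$ has a unique minimiser subject to $|x''|\le1$. The minimum is continuous in the data. The minimiser vanishes after a finite time, which is bounded for bounded data. For non-zero data, $x''$ alternates infinitely often between $\pm1$ until that time, and consecutive intervals between switchings have ratio $\varrho$.

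For the data $(1,0)$, put $F=-x'$. Its graph is a train of adjacent triangles with slopes $\pm1$ and signed heights $(-\varrho)^n\sqrt{1+\varrho^2}$, $n\geq0$. It has total integral one. The minimum is

$$
c_F=\frac{\sqrt{1+\varrho^2}}{1-\varrho^5}\Big(1+\varrho^4-\frac7{30}(1+\varrho^2)^2\Big)=0.7640\ldots
$$

By scaling, the data $(\kappa,0)$ give the minimum $c_F|\kappa|^{5/2}$ and the pulse

$$
F_\kappa(\tau)=\operatorname{sgn}(\kappa)\,|\kappa|^{1/2}F\big(\tau/|\kappa|^{1/2}\big),\qquad F_0=0 .
$$

### 3.3 Results

All limits $\Lambda\to\infty$ below are uniform over optimal protocols, which need not be unique.

**Theorem 1 (exact turnpike and chattering).** *In Cases I–III, optimal protocols exist for all large $\Lambda$. Each has times $t_1<t_2$, with $0\le t_1\le C\Lambda^{-1/2}$ and $0\le T-t_2\le C\Lambda^{-1/2}$, such that the following hold.*

*(a) The interval $[t_1,t_2]$ is a singular arc: the co-state of $k$ vanishes on it. There $k$ is smooth, and $k$ and each of its derivatives are bounded uniformly in $\Lambda$.*

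*(b) If $t_1>0$, there are times $0=s_0<s_1<\dots\uparrow t_1$ such that $\lambda$ equals $\Lambda$ and $-\Lambda$ alternately on the intervals $(s_n,s_{n+1})$. Moreover*

$$
\sup_{n\ge1}\Big|\frac{s_{n+2}-s_{n+1}}{s_{n+1}-s_n}-\varrho\Big|\longrightarrow0\qquad(\Lambda\to\infty).
$$

*If $t_2<T$, the time-reversed statement holds on $[t_2,T]$.*

**Theorem 2 (universal pulses and their cost).** *In Cases I–III, one can attach to each optimal protocol bounded numbers $P\ge0$, $\kappa_0,\kappa_T\in\mathbb R$ and $b_0,b_T\ge c$, with the following properties as $\Lambda\to\infty$.*

*(a) Locally uniformly in $\tau\ge0$,*

$$
\Lambda^{-1/2}k_{\tau/\sqrt\Lambda}=F_{\kappa_0}(\tau)+o(1),\qquad \Lambda^{-1/2}k_{T-\tau/\sqrt\Lambda}=F_{\kappa_T}(\tau)+o(1).
$$

*(b) $P=b_0\kappa_0^2+o(1)=b_T\kappa_T^2+o(1)$. In Cases I and II, $b_0=G_0+o(1)$ and $b_T=G_T+o(1)$.*

*(c) The coefficient $\mathcal C_\Lambda=c_FP^{5/4}\big(b_0^{-1/4}+b_T^{-1/4}\big)$ converges, and*

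$$
W_\Lambda=W_\infty+\mathcal C_\Lambda\,\Lambda^{-1/2}+o(\Lambda^{-1/2}).
$$

*(d) Every limit point $P_*$ of $P$ satisfies $W_\infty(T+s)\le W_\infty(T)-P_*s+O(s^2)$ as $s\to0$. In particular, $P\to-W_\infty'(T)$ wherever this derivative exists.*

**Theorem 3 (the layers are present).** *In Cases I and III, $\liminf P>0$. In Case II the same holds if $T$ is below a threshold depending on $V,A,k_0,k_f$, or if*

$$
\limsup_{s\downarrow0}\frac{W_\infty(T-s)-W_\infty(T)}{s}>0 . \tag{4}
$$

*Whenever $\liminf P>0$, every optimal protocol has $t_1>0$ and $t_2<T$ for large $\Lambda$, and so chatters at both ends.*

The numbers $\kappa_0,\kappa_T$ are the areas of the pulses that become Dirac peaks. By (b), in Cases I and II the two limiting kicks $p\to p-\kappa\nabla A$ have the same mean square. For linear dragging problems this follows from the time-reversal symmetry of [21]. Here no symmetry is assumed.

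As a check, take a trap of stiffness $\omega^2$ moved over a distance $L$. The solution in [5] has $W_\infty=\text{const}+L^2/(T+2\omega^{-2})$ and kicks of size $L/(T+2\omega^{-2})$, in agreement with (b) and (d).

In the variables of [1], the excess entropy production of optimal swift equilibration is asymptotic to $c_FP^{5/4}\big(k_0^{1/4}+k_f^{1/4}\big)(\varepsilon\Lambda)^{-1/2}$.

## 4. Estimates uniform in the rate limit

### 4.1 Dynamics in Goh's coordinates

Put

$$
\mu_t=-\int_0^tk_s\,ds,\qquad \xi_t=p_t-\mu_t\nabla A(q_t),\qquad Z_t=(q_t,\xi_t).
$$

The process $Z$ has generator $\mathcal L(\mu_t)$ and running cost $\ell(\mu_t)$, where

$$
\begin{aligned}
\mathcal L(x)&=(\xi+x\nabla A)\cdot\nabla_q-\big[\nabla V+(1+x\nabla^2A)(\xi+x\nabla A)\big]\cdot\nabla_\xi+\Delta_\xi,\\
\ell(x)&=|\xi+x\nabla A|^2-d .
\end{aligned}
$$

Here $\nabla^2A$ is the Hessian. Both expressions are quadratic in $x$. With $D=\nabla A\cdot\nabla_\xi$, direct computation gives

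$$
\partial_x\mathcal L=[D,\mathcal L],\qquad\partial_x\ell=D\ell . \tag{5}
$$

These formulas make sense for any *extended protocol* $(\mu,m)\in L^2(0,T)\times\mathbb R$. Its final phase point is defined as $z^m=(q_T,\xi_T+m\nabla A(q_T))$, and its work is

$$
J(\mu,m)=\int_0^T\mathrm E\,\ell(\mu_t)(Z_t)\,dt+\mathrm Eh_f(z^m)-\mathrm Eh_0(z_0).
$$

Ordinary protocols correspond to $\mu\in W^{2,\infty}$ with

$$
\mu_0=0,\qquad\mu_T=m,\qquad\dot\mu_0=-k_0,\qquad\dot\mu_T=-k_f . \tag{6}
$$

They are dense among extended protocols.

In Case I the law is a centred Gaussian. The final constraint is therefore $g(\mu,m):=\mathrm E\,\mathsf g(z^m)=0$, where $\mathsf g=(q^2-1/k_f,\ qp,\ p^2-1)$. In the other cases, omit $g$ and its multiplier $\nu$ throughout.

For $y\ge0$ and $\nu\in\mathbb R^3$, define the action $\mathcal A=yJ+\nu\cdot g$ and the cost-to-go

$$
Y_t(Z)=\mathrm E\Big[\int_t^Ty\,\ell(\mu_s)(Z_s)\,ds+(yh_f+\nu\cdot\mathsf g)(z^m)\ \Big|\ Z_t=Z\Big].
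$$

An *average* is a quantity $O_t=\mathrm E[(\mathcal DY_t+y\vartheta)(Z_t)]$. Here $\mathcal D$ is a fixed differential operator and $\vartheta$ a fixed function. The coefficients of $\mathcal D$ and the function $\vartheta$ are smooth, with all derivatives of polynomial growth. The averages we need are $\psi$ and the coefficients of the pre-Hamiltonian $H$:

$$
\psi_t=\mathrm E[DY_t(Z_t)],\qquad H_t(x)=\mathrm E\big[(y\ell(x)+\mathcal L(x)Y_t)(Z_t)\big]=H_t(0)+a_tx+b_tx^2 .
$$

**Lemma 1.** *The maps $J$ and $g$ are smooth in $(\mu,m,k_f)$. On bounded sets of $(\mu,m,k_f,y,\nu)$ the following hold.*

*(i) Each average is bounded. It is Lipschitz, uniformly in $t$, as a function of $(\mu,\mu^2)\in L^1\times L^1$ and of the other parameters.*

*(ii) $\dot O=O^0+\mu O^1+\mu^2O^2$, where the $O^j$ are averages.*

*(iii) Let $\mu,\tilde\mu$ be uniformly bounded and put $\mathfrak d=\|\tilde\mu-\mu\|_1+|\tilde m-m|+|s|$, with $s$ small. Let $\mathcal A^s$ be the action when $\tilde\mu$ is stretched to the horizon $(1+s)T$. Then, with $H$ and $\psi$ those of $(\mu,m)$,*

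$$
\mathcal A^s(\tilde\mu,\tilde m)-\mathcal A(\mu,m)=\int_0^T\big[(1+s)H_t(\tilde\mu_t)-H_t(\mu_t)\big]dt+\psi_T(\tilde m-m)+O(\mathfrak d^2). \tag{7}
$$

*Proof.* The noise is additive, so we can work path by path. The drift is $v_0+\mu v_1+\mu^2v_2$, where the $v_j$ and all their derivatives grow at most linearly. For a solution started at $Z$ at any time, Gronwall's lemma gives $\sup|Z_t|\le M:=C(1+|Z|+\sup|w_t|)$.

Derivatives of any order with respect to the starting point and to $(\mu,\mu^2)\in L^1\times L^1$ solve linear variational equations. They are bounded by $Ce^{CM}$. Both $Z_0$ and $\sup|w_t|$ have Gaussian tails, so we may differentiate under the expectation. This proves smoothness, shows that every spatial derivative of $Y_t$ is bounded by $Ce^{C|Z|}$, and gives (i).

The backward equation $\partial_tY=-y\ell(\mu)-\mathcal L(\mu)Y$ holds for smooth $\mu$, and by approximation in general. It yields

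$$
\dot O=\mathrm E\big[[\mathcal L(\mu),\mathcal D]Y-y\mathcal D\ell(\mu)+y\mathcal L(\mu)\vartheta\big], \tag{8}
$$

which is (ii).

For (iii), rescale time to $[0,T]$. The new process $\tilde Z$ has generator $(1+s)\mathcal L(\tilde\mu)$, and $\sup|\tilde Z-Z|\le Ce^{CM}\mathfrak d$. Itô's formula for $Y_t(\tilde Z_t)$ gives the integral in (7), with its expectation taken at $\tilde Z_t$. The function inside that expectation, and its gradient, are bounded by $C(|\tilde\mu_t-\mu_t|+|s|)e^{C|Z|}$. Replacing $\tilde Z$ by $Z$ therefore costs $O(\mathfrak d^2)$. Taylor expansion of the terminal cost in $\tilde m-m$ gives the remaining term. ∎

Equations (5) and (8) imply

$$
\dot\psi_t=-H_t'(\mu_t)=-a_t-2b_t\mu_t . \tag{9}
$$

They also imply

$$
\partial_tH_t(x)=\mathrm E\big[\mathcal L(\mu_t)\big(y\ell(x)+\mathcal L(x)Y\big)-\mathcal L(x)\big(y\ell(\mu_t)+\mathcal L(\mu_t)Y\big)\big].
$$

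This polynomial is antisymmetric in $(x,\mu_t)$. So it vanishes at $x=\mu_t$ and has no term $x^2\mu_t^2$. Hence

$$
(\partial_tH_t)(\mu_t)=0,\qquad\dot b=O^0+\mu O^1 . \tag{10}
$$

Finally, (7) and (9) give the first variation in a direction $(\chi,\chi_T)$ with $\chi_0=0$ and $\dot\chi=-\delta k$:

$$
\delta\mathcal A=-\int_0^T\psi_t\,\delta k_t\,dt . \tag{11}
$$

### 4.2 The work controls the integrated protocol

Put $B_t=\mathrm E[p\cdot\nabla^2A\,p-\nabla A\cdot\nabla U_0]$. From (1), $\dot X=B-X-(k-k_0)G$, and $X_0=0$. Dividing by $G$ and integrating gives

$$
\mu_t+k_0t=\frac{X_t}{G_t}+\int_0^t\Big(\frac{X\dot G}{G^2}+\frac{X-B}{G}\Big)ds . \tag{12}
$$

If $\mathcal W\le C$, then (2) bounds $\int K$ and $K_T$, and hence $\sup\mathrm E|q_t|^2$. We use this in the next two lemmas.

**Lemma 2.** *In Cases I and II, $\mathcal W\le C$ implies $c\le G_t\le C'$ and $\|\mu\|_2+|\mu_T|\le C'$.*

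*Proof.* If $A$ is linear, then $G=1$. Otherwise put $Q=G\,\mathrm E|\Pi p|^2-X^2$, so that $Q_0>0$. The stiffness cancels from its derivative:

$$
\dot Q=-2Q+2(\operatorname{rank}\Pi)\,G-2\,\mathrm E\big[(G\,\Pi p-X\,\Pi q)\cdot\nabla V\big]. \tag{13}
$$

Since $\mathrm E|G\Pi p-X\Pi q|^2=GQ$, we get $\dot Q\ge-2Q+2G-C\sqrt{GQ}\ge-CQ$. Thus $GK\ge Q\ge c$. It follows that $|\dot G|/G\le2\sqrt{K/G}\le CK$, so $\ln G$ is bounded.

Now insert $|X|+|\dot G|\le C\sqrt K$ and $|B|\le C(1+K)$ in (12). The result is $|\mu_t|\le C(1+\sqrt{K_t})$. ∎

For weak driving we need a standard consequence of the entropy inequality. If $\pi$ has Gaussian tails and $R$ grows at most quadratically, then $|\mathrm E_fR-\mathrm E_\pi R|\le\mathrm{KL}(f|\pi)/\eta+C\eta$ for all small $\eta>0$. Hence

$$
|\mathrm E_fR-\mathrm E_\pi R|\le C\sqrt{\mathrm{KL}(f|\pi)}\qquad\text{if }\mathrm{KL}(f|\pi)\le1 . \tag{14}
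$$

Let $(\mu^\circ_t,m^\circ)=(-k_0t,-k_0T)$ be the protocol at rest.

**Lemma 3.** *Fix $V,A,k_0,T$, and allow $\bar k=0$. If $\epsilon^2:=\mathcal W-\mathcal F+\bar k^2$ is small enough, then $\|\mu-\mu^\circ\|_2+|\mu_T-m^\circ|\le C\epsilon$, with $C$ independent of $k_f$.*

*Proof.* Let $\beta(q)$ have a gradient of linear growth. Then $\frac d{dt}\mathrm E\beta=\mathrm E[\nabla\beta\cdot u]$, which is $O(\epsilon)$ in $L^2(0,T)$ by (3).

Taking $\beta=A$ and $\beta=|\nabla A|^2$ gives $\|X\|_2+\|\dot G\|_2\le C\epsilon$, and so $G_t\ge G_0/2$. Next take $\beta=\nabla A\cdot\nabla U_0-\Delta A$, which has mean zero under $\pi_0$. Since $B=\mathrm E[p\cdot\nabla^2A\,u]-\mathrm E\beta$, we get $\|B\|_1\le C\epsilon$. Finally, (3) and (14) give $|X_T|\le C\epsilon$. Insert these bounds in (12). ∎

In Case III, a quench at the last moment shows that $W_\infty-\mathcal F\le\mathrm{KL}(\pi_0|\pi_f)\le C\bar k^2$. For large $\Lambda$, optimal protocols therefore lie within $C|\bar k|$ of $(\mu^\circ,m^\circ)$.

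In all three cases, then, Lemma 1 applies to optimal protocols with constants independent of $\Lambda$.

## 5. First order optimality conditions

### 5.1 The switching function

Minimisers exist for large $\Lambda$ by the Arzelà–Ascoli theorem. Apply the Lagrange multiplier rule on the convex set $|\lambda|\le\Lambda$, with the constraints $\int\lambda=\bar k$ and $g=0$. Integrating (11) by parts, we obtain multipliers $(y,\nu,\phi_T)\neq0$, with $y\geq0$, and a function $\phi$ such that

$$
\dot\phi=\psi,\qquad\lambda\phi=-\Lambda|\phi|\quad\text{a.e.} \tag{15}
$$

Up to sign, $\phi$ is the co-state of $k$.

If $\Lambda T>|\bar k|$, then $\phi$ must have a zero. This excludes $(y,\nu)=0$, so we may normalise $y+|\nu|=1$. Then $\phi$ and $\dot\phi$ are bounded, and $\ddot\phi$ is bounded in $L^2$ by (9). Moreover

$$
\Lambda\int_0^T|\phi|=\int_0^T\phi\ddot\mu=\big[\phi\dot\mu-\dot\phi\mu\big]_0^T+\int_0^T\ddot\phi\mu\le C .
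$$

By compactness of $H^2$ in $C^1$, it follows that $\psi=\dot\phi\to0$ uniformly. The Appendix deduces that $y\ge c$. **From now on $y=1$ and $|\nu|\le C$.**

Next we show that, for large $\Lambda$,

$$
b_t\ge c\quad\text{on }[0,T]. \tag{16}
$$

By definition $b=G-\mathrm E[\nabla^2A\nabla A\cdot\nabla_\xi Y]$. In Cases I and II we have $\nabla^2A\nabla A=\alpha\nabla A$ with $\alpha\in\{0,1\}$. Hence $b=G-\alpha\psi=G+o(1)$, and Lemma 2 applies.

In Case III, consider first the protocol at rest with $k_f=k_0$. Its cost-to-go in the original variables is $h_0$, so $b=G_0-\mathrm E[\nabla^2A\nabla A\cdot p]=G_0$. For optimal protocols, Lemma 1(i) then gives $b=G_0+O(|\bar k|)$.

### 5.2 Reduction to a scalar equation

We have $\|\mu\|_2\le C$ and $|\ddot\mu|\le\Lambda$. On any interval of length $l$, Taylor's formula gives $|\mu|+l|\dot\mu|\le C(l^{-1/2}+l^2\Lambda)$. The choice $l=\Lambda^{-2/5}$ yields

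$$
|\mu|\le C\Lambda^{1/5},\qquad|k|\le C\Lambda^{3/5}. \tag{17}
$$

Write $\langle\mu\rangle=1+|\mu_t|$. Lemma 1(ii) and (10) give

$$
|\dot a|\le C\langle\mu\rangle^2,\quad|\ddot a|\le C(\langle\mu\rangle^4+\langle\mu\rangle|k|),\quad|\dot b|\le C\langle\mu\rangle,\quad|\ddot b|\le C(\langle\mu\rangle^3+|k|).
$$

In particular the functions $b$ are equicontinuous. Differentiating (9) twice and using (17), we find

$$
\ddot\phi=-a-2b\mu,\qquad\phi^{(3)}=2bk+O(\langle\mu\rangle^2),\qquad\phi^{(4)}=2b\lambda+O(\Lambda^{4/5}). \tag{18}
$$

The cancellation in (10) is what makes the last remainder $o(\Lambda)$. From (15), (16) and (18), for large $\Lambda$,

$$
|\phi^{(4)}|\le C\Lambda,\qquad\phi\,\phi^{(4)}\le-c\Lambda|\phi| . \tag{19}
$$

### 5.3 A conservation law

By (9) and (10), $\frac d{dt}H_t(\mu_t)=k\ddot\phi$. By (15), $\lambda\dot\phi=-\Lambda\frac d{dt}|\phi|$ almost everywhere. Therefore

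$$
P:=\Lambda|\phi_t|+k_t\psi_t-H_t(\mu_t)\quad\text{is constant in }t. \tag{20}
$$

In the original variables, $H_t(\mu_t)-k_t\psi_t$ is the mean of $|p|^2-d+LY_t$, where $L$ is the generator of (1) at time $t$.

This mean vanishes at $t=0$, because $\pi_0$ is stationary. It also vanishes at $t=T$. Indeed $Lh_f=d-|p|^2$, and in Case I the term $\nu\cdot L\mathsf g$ has mean zero under $f_T=\pi_f$. Hence

$$
P=\Lambda|\phi_0|=\Lambda|\phi_T| . \tag{21}
$$

The other numbers in Theorem 2 are the end values $b_0,b_T$ of $b$, and

$$
\kappa_0=-\ddot\phi_0/(2b_0),\qquad\kappa_T=\ddot\phi_T/(2b_T).
$$

Since $\mu$ and $k$ are bounded at $t=0$ and $t=T$, so are $\ddot\phi$ and $\phi^{(3)}$, by (18).

## 6. Boundary layer analysis

### 6.1 Arrival in finite time

Define

$$
r(t)=\max_{0\le j\le3}\big(|\phi^{(j)}_t|/\Lambda\big)^{1/(4-j)},\qquad N=\dot\phi\ddot\phi-\phi\,\phi^{(3)} .
$$

By (17) and (18), $\bar r:=\sup r\to0$. Also $|N|\le2\Lambda^2r^5$.

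**Lemma 4.** *For large $\Lambda$, the zero set of $N$ is an interval $[t_1,t_2]$ on which $\phi\equiv0$. For $t<t_1$ we have $t_1-t\le Cr(t)$. For $t>t_2$ we have $t-t_2\le Cr(t)$.*

*Proof.* By (19), $\dot N=\ddot\phi^2-\phi\phi^{(4)}\ge c\Lambda|\phi|$, so $N$ is non-decreasing.

Fix $t$ with $r=r(t)>0$. The function $\tau\mapsto\phi_{t+r\tau}/(\Lambda r^4)$ is a cubic polynomial plus $O(\tau^4)$. One of the derivatives of order $0,\dots,3$ of this cubic has modulus one at $\tau=0$. By equivalence of norms on cubics, the modulus of the function has integral at least $c\eta^4-C\eta^5$ over $[0,\eta]$. Fixing a small $\eta$, we get

$$
N(t+\eta r(t))-N(t)\ge c\Lambda^2r(t)^5 . \tag{22}
$$

Start from a time $t$ with $N(t)<0$, and repeat the step $t\mapsto t+\eta r(t)$ while $N<0$. Put $n=(-N/\Lambda^2)^{1/5}\le2r$. In any step that ends with $N\le0$, inequality (22) lowers $n^5$ by at least $cr^5$. It therefore lowers $n$ by at least $cr^5/(5n^4)\ge c'r$. These steps have total length at most $Cr(t)$. If there are infinitely many, then $r$ and $N$ vanish at the limiting time.

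Allowing for one last step, we conclude that $N\ge0$ at some time in $[0,C\bar r]$. Time reversal preserves (19) and changes the sign of $N$. So $N\le0$ at some time in $[T-C\bar r,T]$.

The zero set of $N$ is thus an interval of length $T-o(1)$, and $\dot N\ge c\Lambda|\phi|$ forces $\phi=0$ on it. No step can jump over this interval. Every step therefore ends with $N\le0$, and $t_1-t\le Cr(t)$. The other end is symmetric. ∎

On $[t_1,t_2]$, equation (18) gives $\mu=\hat\mu$, where

$$
\hat\mu:=-a/(2b).
$$

This is a bounded ratio of averages. Induction with Lemma 1(ii) and (16) bounds all its derivatives on $[t_1,t_2]$. This proves Theorem 1(a).

### 6.2 Scaling analysis

**Lemma 5.** *Let $\Phi\in W^{4,\infty}(0,\infty)$ have bounded support, with $|\Phi^{(4)}|\le1$ and $\Phi\Phi^{(4)}=-|\Phi|$. Then $x=\Phi''$ solves Fuller's problem, and*

$$
|\Phi|=\tfrac12\Phi''^2-\Phi'\Phi''' . \tag{23}
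$$

*If $\Phi\not\equiv0$, it has infinitely many zeros before the end of its support. They are simple, and consecutive gaps between them have ratio $\varrho$.*

*Proof.* Let $\tilde x$ be a competitor with the same initial data as $x$. Two integrations by parts give

$$
\int(\tilde x^2-x^2)\ge2\int\Phi''(\tilde x-x)=2\int(\Phi\tilde x''+|\Phi|)\ge0 .
$$

The two sides of (23) have the same derivative and vanish for large $\tau$.

The function $\Phi'\Phi''-\Phi\Phi'''$ has derivative $\Phi''^2+|\Phi|$ and eventually vanishes. Hence $\Phi$ vanishes identically after any double zero. The earlier zeros are therefore simple, and the positive ones are exactly the switching times of $x''$.

If $0$ is a simple zero, continue $\Phi$ slightly to the left, with the opposite value of $\Phi^{(4)}$. The hypotheses still hold, and $0$ becomes a switching time too. Section 3.2 now gives the claim. ∎

We treat the left layer. The right one follows by time reversal.

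Take any sequence of optimal protocols with $\Lambda\to\infty$, and any times $t\in[0,t_1)$. With $r=r(t)$, put

$$
\Phi_\Lambda(\tau)=\frac{\phi_{t+r\tau}}{2b_0\Lambda r^4}\quad\text{for }t+r\tau\le t_1,\qquad\Phi_\Lambda=0\text{ afterwards}. \tag{24}
$$

By Lemma 4 and (19), these functions have uniformly bounded supports and are bounded in $W^{4,\infty}$. A subsequence converges in $C^3$. By (15), (18) and equicontinuity of $b$, the limit $\Phi$ satisfies the hypotheses of Lemma 5. By the definition of $r$, it is not zero. We draw three conclusions.

*Width.* Suppose $r(0)\sqrt\Lambda\to\infty$ along a sequence, and take $t=0$. Since $\ddot\phi_0$ and $\phi^{(3)}_0$ are bounded, the limit has $x(0)=x'(0)=0$. Then $x\equiv0$ and $\Phi\equiv0$, a contradiction. Hence $t_1\le Cr(0)\le C\Lambda^{-1/2}$.

*Infinitely many switchings.* Every limit $\Phi$ changes sign. So for large $\Lambda$, each $t<t_1$ is followed by a sign change of $\phi$ before $t_1$. Otherwise (24) would produce a limit of one sign. All zeros in $[0,t_1)$ are simple, because $N<0$ there. They therefore form a sequence increasing to $t_1$, and (15) determines $\lambda$ between them.

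*Ratio.* In (24), take $t=s_n$, where $n\ge1$ may depend on $\Lambda$ in any way. Then $\Phi(0)=0$. The first three zeros of $\Phi$ are simple, so they are the limits of the first three zeros of $\Phi_\Lambda$. The ratio of the two gaps tends to $\varrho$.

This completes the proof of Theorem 1. ∎

### 6.3 The pulse

Integrating (19) from $t_1$ and from $t_2$ gives $|\phi^{(j)}|\le C\Lambda^{j/2-1}$ for $j\le4$. Hence $P$ and $\mu$ are bounded, and $\hat\mu$ is uniformly Lipschitz on $[0,T]$.

Use (24) once more, now with $t=0$ and with $r$ replaced by $\Lambda^{-1/2}$. Every subsequential limit satisfies Lemma 5, with $x(0)=-\lim\kappa_0$ and $x'(0)=0$.

By (18), $\Lambda^{-1/2}k_{\tau/\sqrt\Lambda}=\Phi_\Lambda'''(\tau)+o(1)$. This is Theorem 2(a). By (21) and (23),

$$
P=2b_0|\Phi_\Lambda(0)|=b_0\kappa_0^2+o(1).
$$

The same holds at $T$. Together with the formula for $b$ below (16), this proves Theorem 2(b).

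Since $\mu-\hat\mu=-\ddot\phi/(2b)$, we also obtain $\|\mu-\hat\mu\|_1\le C\Lambda^{-1/2}$ and

$$
\sqrt\Lambda\int_0^Tb\,(\mu-\hat\mu)^2dt=c_F\big(b_0|\kappa_0|^{5/2}+b_T|\kappa_T|^{5/2}\big)+o(1)=\mathcal C_\Lambda+o(1). \tag{25}
$$

## 7. Cost of the rate limit

### 7.1 Limit protocols

From any sequence $\Lambda\to\infty$, extract a subsequence along which $\hat\mu$ converges uniformly and $m,\nu,P,\kappa_0,\kappa_T$ converge. Call the limits $\mu^*,m^*,\nu^*,P_*,\kappa_0^*,\kappa_T^*$. By Theorem 1(a), $\mu^*$ is smooth on $[0,T]$. Also

$$
\mu_0^*=-\kappa_0^*,\qquad m^*-\mu^*_T=-\kappa_T^* .
$$

So $(\mu^*,m^*)$ is the smooth protocol $k^*=-\dot\mu^*$ with a Dirac peak at each end.

We have $\mu\to\mu^*$ boundedly in $L^1$. Lemma 1 then gives $J(\mu^*,m^*)=W_\infty$, $g(\mu^*,m^*)=0$, and uniform convergence of all averages. In particular $\mathcal C_\Lambda\to\mathcal C_*$ along the subsequence. Using (20) on $[t_1,t_2]$, we find

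$$
\psi^*\equiv0,\qquad H^*_t(x)=-P_*+b_t^*\,(x-\mu_t^*)^2 . \tag{26}
$$

In Case I we must be able to restore the final constraint. The bound (A.2) passes to the limit. By (11), there are then three functions $\chi^j$, with $\chi^j_0=0$ and $\dot\chi^j\in C_c^\infty(0,T)$, along which the derivatives of $g$ at $(\mu^*,m^*)$ are linearly independent.

By the inverse function theorem, every $(\mu,m)$ near $(\mu^*,m^*)$ has a *correction* $\chi$ in their span such that

$$
g(\mu+\chi,m+\chi_T)=0,\qquad\|\chi\|_{C^2}\le C|g(\mu,m)| .
$$

Corrections preserve (6). Approximating by ordinary protocols and correcting, we see that $J\ge W_\infty$ for all nearby extended protocols with $g=0$. In Cases II and III we take $\chi=0$, and $J\ge W_\infty$ everywhere.

### 7.2 Proof of Theorem 2(c) and (d)

*Lower bound.* Apply (7) at an optimal protocol $(\mu,m)$ of the subsequence. As competitor take $(\hat\mu,m)$ with its correction. Then $\mathfrak d$, $\chi$ and $\psi_T$ are all $O(\Lambda^{-1/2})$. Since $H_t(x)=H_t(\hat\mu_t)+b_t(x-\hat\mu_t)^2$, equation (25) gives

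$$
W_\infty\le W_\Lambda-\int_0^Tb(\mu-\hat\mu)^2dt+O(\Lambda^{-1})=W_\Lambda-(\mathcal C_*+o(1))\Lambda^{-1/2}. \tag{27}
$$

*Upper bound.* Let $\Lambda$ now be any large number, and put $\Lambda'=\Lambda-\sup|\ddot\mu^*|-1$. Define

$$
\tilde\mu_t=\mu^*_t+x^0\big(\sqrt{\Lambda'}\,t\big)+x^T\big(\sqrt{\Lambda'}\,(T-t)\big).
$$

Here $x^0$ and $x^T$ solve Fuller's problem, with initial data chosen so that $(\tilde\mu,m^*)$ satisfies (6). These data tend to $(\kappa_0^*,0)$ and $(-\kappa_T^*,0)$.

We have $\|\tilde\mu-\mu^*\|_1=O(\Lambda^{-1/2})$, so the correction is $O(\Lambda^{-1/2})$ in $C^2$. The corrected protocol is therefore admissible. Applying (7) at $(\mu^*,m^*)$ and using (26),

$$
W_\Lambda\le W_\infty+\int_0^Tb^*(\tilde\mu-\mu^*)^2dt+O(\Lambda^{-1})=W_\infty+(\mathcal C_*+o(1))\Lambda^{-1/2}. \tag{28}
$$

Inequality (28) holds for all large $\Lambda$, and (27) holds along the subsequence. Every limit point $\mathcal C_*$ thus equals $\limsup\sqrt\Lambda\,(W_\Lambda-W_\infty)$. The original sequence was arbitrary, so (c) follows.

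*Dependence on the horizon.* Stretch $(\mu^*,m^*)$ to the horizon $(1+s)T$. The correction argument holds uniformly for small $s$ and gives $\chi=O(s)$. By (7) and (26),

$$
W_\infty((1+s)T)\le W_\infty(T)-sTP_*+O(s^2).
$$

This is (d). ∎

## 8. The kicks do not vanish

We now prove Theorem 3. If $P>0$, then (21) shows that both layers are non-empty. It remains to exclude a limit protocol with $P_*=0$. Under (4), Theorem 2(d) does so at once.

For the other assertions, suppose $P_*=0$. By Theorem 2(b), both kicks vanish. The limit is then the smooth function $k^*$, possibly with jumps to $k_0$ and $k_f$ at the ends, and $m^*=\mu_T^*$.

### 8.1 Engineered swift equilibration

We use the variables $\sigma$ and $Q$ of the Appendix, in which $K=\dot\sigma^2+Q/\sigma^2$. As there are no kicks, $\dot\sigma_0=\dot\sigma_T=0$.

Since $\psi^*\equiv0$, the action is stationary under compactly supported variations of $\sigma$. Its terminal part changes by a constant multiple of $\delta Q_T$. Let $\Upsilon$ solve $\dot\Upsilon=2\Upsilon-\sigma^{-2}$, with $\Upsilon_T$ equal to that constant. The Euler–Lagrange equation is then $\ddot\sigma=2\Upsilon\sigma-Q/\sigma^3$. Putting $\theta=Q/\sigma^2>0$ and $\zeta=2\Upsilon\sigma^2$, we obtain

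$$
\sigma\ddot\sigma=\zeta-\theta,\qquad\dot\theta=2(1-\theta)-2\theta\,\frac{\dot\sigma}\sigma,\qquad\dot\zeta=2(\zeta-1)+2\zeta\,\frac{\dot\sigma}\sigma,\qquad\theta_0=1 .
$$

* If $\zeta_0=1$, the solution is constant, which contradicts $k_f\ne k_0$.
* If $\zeta_0>1$, then $\dot\sigma>0$ for small $t>0$. As long as $\dot\sigma>0$, the last two equations keep $\theta<1<\zeta$, so $\ddot\sigma>0$. Hence $\dot\sigma$ never returns to zero.
* If $\zeta_0<1$, then $\dot\sigma<0$ for small $t>0$. As long as this holds, $\dot\theta>0$ at $\theta=1$ and $\dot\zeta<0$ at $\zeta=1$. So $\zeta<1<\theta$ and $\ddot\sigma<0$, and again $\dot\sigma$ never returns to zero.

The last two alternatives contradict $\dot\sigma_T=0$.

### 8.2 Short horizons

When the final law is free, $Y_T=h_f(q,\xi+m\nabla A)$. Substitution gives $\psi_T=X_T$ and $H_T'(m)=\mathrm ER(z_T)$, where

$$
R=p\cdot\nabla A+\nabla A\cdot\nabla U_f-p\cdot\nabla^2A\,p .
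$$

By (26), a limit protocol with $P_*=0$ has

$$
X_T=0,\qquad\mathrm ER(z_T)=0 . \tag{29}
$$

Under $\pi_0$, however, the mean of $R$ is $\bar kG_0\ne0$.

Let $T\le1$. Comparison with a last-moment quench gives $W_\Lambda\le\bar k\,\mathrm EA(q_0)+T$ for large $\Lambda$. So $\int K\le C$ and $\mathrm E|q_T-q_0|^2\le CT$, with $C$ independent of $T$. From (2) and $S_T-S_0\ge-dT$,

$$
\mathrm{KL}(f_T|\pi_0)=W_\Lambda-\bar k\,\mathrm EA(q_T)-\int_0^T(K-d)\,dt-(S_T-S_0)\le C\sqrt T .
$$

By (14), $|\mathrm ER(z_T)-\bar kG_0|\le CT^{1/4}$ for small $T$. This bound passes to the limit protocol and contradicts (29) when $T$ is small enough.

### 8.3 Weak driving

For $\bar k=0$, Lemma 3 and density give $J\ge c(\|\mu-\mu^\circ\|_2^2+|m-m^\circ|^2)$ near $(\mu^\circ,m^\circ)$, where $J=0$. The Hessian of $J$ at that point is therefore coercive.

By smoothness, $J$ is strongly convex on a fixed ball around that point when $|\bar k|$ is small. The minimiser $(\mu^*,m^*)$ lies in the interior of this ball. Thus, for nearby extended protocols,

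$$
J(\tilde\mu,\tilde m)-J(\mu^*,m^*)\ge c\,|\tilde m-m^*|^2 . \tag{30}
$$

We contradict (30) by a shift in time. Put $j=k_f-k_T^*$. Wait in equilibrium for a time $s$, run $k^*$ for a time $T-s$, and finish with the kick $p\to p+js\nabla A$. For this competitor,

$$
\tilde m-m^*=-k_0s+\mu^*_{T-s}-\mu_T^*+js=\bar ks+O(s^2).
$$

Along $k^*$ we have $\dot X=-\mathrm ER+(k_f-k^*)G$. By (29), $X_t=jG_T(t-T)+O((t-T)^2)$.

The quantity $\mathrm Eh_f(z_t)+\int_0^t(K-d)$ has derivative $(k_f-k^*)X$. Stopping $k^*$ at $T-s$ therefore changes the work by $\frac12j^2G_Ts^2+O(s^3)$. The final kick changes it by

$$
jsX_{T-s}+\tfrac12j^2s^2G_{T-s}=-\tfrac12j^2G_Ts^2+O(s^3).
$$

Waiting costs nothing. The left side of (30) is thus $O(s^3)$, while the right side is $c\bar k^2s^2+O(s^3)$. This contradiction completes the proof of Theorem 3. ∎

## 9. Conclusions and outlook

Under a large hard rate limit, the turnpike predicted in [1] is reached exactly, and it persists for anharmonic systems in Cases II and III. Any junction with it is made by chattering. The limiting pulse depends on the system only through its area. The same areas fix the cost of the finite speed and the marginal value of time.

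In the limiting pulse, each lobe is about $4.13$ times shorter than the one before. Its share of the excess cost is smaller by a factor $\varrho^5\approx8\times10^{-4}$. This makes the phenomenon easy to miss on a time grid, and it suggests that one or two lobes suffice in an experiment.

Several questions remain open. We have not excluded exceptional horizons with $P_*=0$ in Case II. For a general control potential under strong driving we have not proved (16), and it may fail. Soft penalties, several simultaneous controls, and the problem of [1] with free final stiffness are not covered.

## Appendix. Absence of abnormal extremals

Consider Case I. Put $\sigma=\sqrt G$ and $Q=GK-X^2$. The determinant $Q$ was already used in [5]. The equation for $X=\sigma\dot\sigma$ and equation (13) become

$$
k=\frac Q{\sigma^4}-\frac{\ddot\sigma+\dot\sigma}\sigma,\qquad\dot Q=2\sigma^2-2Q,\qquad Q_0=\frac1{k_0}. \tag{A.1}
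$$

Conversely, any positive $\sigma\in C^2$ with $\sigma_0^2=1/k_0$ and $\dot\sigma_0=0$ is produced by the stiffness that (A.1) defines.

*Feasibility.* Final equilibrium requires

$$
\frac1{k_f}=Q_T=\frac{e^{-2T}}{k_0}+2\int_0^Te^{-2(T-t)}\sigma_t^2\,dt ,
$$

so $T>\frac12\ln(k_f/k_0)$ is necessary. For the converse, take $\sigma$ smooth and positive, equal to $k_0^{-1/2}$ near $0$ and to $k_f^{-1/2}$ near $T$. The integral can be given any positive value. With the value required above, (A.1) defines a smooth feasible protocol.

*Normality.* The function $\psi$ is linear in the multipliers: $\psi=y\psi^{1,0}+\psi^{0,\nu}$. We claim that, along optimal protocols,

$$
\|\psi^{0,\nu}\|_\infty\ge c|\nu|\qquad\text{for all }\nu\in\mathbb R^3 . \tag{A.2}
$$

Take the variation $\delta\sigma=\sigma\gamma$, with $\gamma$ smooth and zero near $t=0$. It need not be admissible, since we use only the identity (11). From (A.1),

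$$
\delta k=\delta(Q/\sigma^4)-\ddot\gamma-\dot\gamma-2\dot\gamma\dot\sigma/\sigma .
$$

Lemma 2 and $\dot\sigma^2\le K$ give $\|\delta k\|_1\le C\|\gamma\|_{C^2}$. By (11), $|\nu\cdot\delta g|\le C\|\gamma\|_{C^2}\|\psi^{0,\nu}\|_\infty$. At the final equilibrium,

$$
\delta g=\Big(\frac{2\gamma_T}{k_f},\ \ \frac{\dot\gamma_T}{k_f},\ \ 4k_f\int_0^Te^{-2(T-t)}\sigma_t^2\gamma_t\,dt-2\gamma_T\Big).
$$

Choose three fixed functions $\gamma$: one with $(\gamma_T,\dot\gamma_T)=(1,0)$, one with $(0,1)$, and a non-negative interior bump. The three vectors $\delta g$ form a triangular matrix with bounded entries and with diagonal bounded away from zero. This proves (A.2).

Finally, let $y+|\nu|=1$ and $\psi\to0$, as in Section 5.1. Since $\psi^{1,0}$ is bounded, (A.2) gives $c|\nu|\le Cy+o(1)$. Hence $y\ge c'$ for large $\Lambda$. In Cases II and III there is no $\nu$, and $y=1$. ∎
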